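# Tight Calibration of Fully Adaptive Pipelines with Log-Concave Noise Is Convex

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing the noise parameters of a differentially private (DP) pipeline is a convex problem under zCDP or Gaussian DP accounting, but both overcharge for private selection. We prove that convexity survives exact accounting. Consider a finite, fully adaptive pipeline built from bounded-range (Exponential) mechanisms and from additive, report-noisy-max, and above-threshold mechanisms with log-concave noise. Let $\delta(\varepsilon;a)$ be its exact privacy profile against worst-case queries, where $a$ is the vector of inverse noise scales. We show that $1-\delta(\varepsilon;a)$ is jointly log-concave in $(\varepsilon,a)$. Hence the parameters meeting any $(\varepsilon,\delta)$-DP, $f$-DP, or attack-risk target form a convex set.

For pipelines of Gaussian, scalar Laplace, and bounded-range mechanisms, we obtain a fully polynomial randomized approximation scheme for maximizing any concave, monotone, homogeneous utility under an $(\varepsilon,\delta)$ target. For these mechanisms and utilities, this solves the budget-allocation problem left open by Ganev et al. (2026). Convexity fails for generic pure-DP components and for per-step Poisson subsampling.

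## 1 Introduction

Composition lets us assemble complex DP algorithms from simple ones (Dwork & Roth, 2014). It raises two questions. *Accounting* asks what guarantee a given choice of noise parameters provides. *Calibration* asks for the best parameters that provide a given guarantee.

Accounting can now be done very precisely, using privacy loss distributions (PLDs) (Meiser & Mohammadi, 2018; Zhu et al., 2022) or exact recursions (Dong et al., 2020; Regehr et al., 2026). Calibration of many parameters still usually relies on an additive budget, such as pure DP, zero-concentrated DP (zCDP) (Bun & Steinke, 2016), or Gaussian DP (GDP) (Dong et al., 2022). The admissible parameters then form a simplex or an ellipsoid, over which it is easy to optimize (e.g., Yaroslavtsev et al., 2013). Exact accounting offers no evident geometry of this kind.

Synthetic data generation illustrates the problem. The `AIM` algorithm (McKenna et al., 2022) alternates Exponential and Gaussian mechanisms, and changes their parameters in response to earlier outputs. Ganev et al. (2026) combine it with private preprocessing and calibrate the result using `MixCal`. This procedure divides a nominal budget according to given weights, then rescales it until a PLD accountant meets the target. They leave the optimal choice of weights open. They also explain why their accountant is not exact: no single bounded-range (BR) mechanism dominates its class, and PLDs cannot in general be convolved under full adaptivity.

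In this work, we show that calibration is convex even when neither relaxation is made. Our contributions are:

1. **Log-concavity of exact privacy profiles.** For finite, fully adaptive pipelines of the primitives in Table 1, the function $1-\delta(\varepsilon;a)$ is log-concave jointly in $\varepsilon$ and the parameters on all branches (Theorem 3.1). A special case is the optimal adaptive composition of Exponential mechanisms of Dong et al. (2020).

2. **Convex calibration.** The parameters meeting an $(\varepsilon,\delta)$-DP, $f$-DP, or attack-risk target form a convex set (Corollary 3.2). In particular, the average of two valid adaptive schedules for such a pipeline is valid.

3. **An algorithm for optimal weights.** For the primitives marked in Table 1, the exact $(\varepsilon,\delta)$ constraint is the unit ball of a norm, restricted to nonnegative vectors. For concave, monotone, homogeneous utilities, locally optimal `MixCal` weights are globally optimal, and a near-optimal calibration can be found in polynomial time (Proposition 4.1, Theorem 4.2).

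4. **Limits.** Convexity fails for two generic pure-DP mechanisms. With branching and per-step subsampling at a rate below $\delta$, calibration is NP-hard to approximate within any constant (Proposition 4.4).

**Table 1: Primitives covered by our results.**

| Primitive | Convexity | Algorithm |
|---|---|---|
| BR (Exponential) mechanism | ✓ | ✓ |
| Gaussian; scalar Laplace or logistic | ✓ | ✓ |
| Failure event of partition selection | ✓ | ✓ |
| Adaptive choice of the next step | ✓ | ✓ |
| Additive noise with any positive log-concave density | ✓ | |
| Report-noisy-max or above-threshold with log-concave noise | ✓ | |

The closest privacy results we know concern a single additive mechanism. Balle & Wang (2018) and Vinterbo (2022) calibrate Gaussian and symmetric log-concave noise exactly, and Awan & Dong (2022) characterize the trade-off functions of such noise.

Our starting tool is the theorem of Prékopa (1973), the classical route to convexity of chance constraints. It directly settles the case of additive noise. It does not settle selection, whose exact analysis involves minimizing a *sum* of log-concave functions over the query scores. We handle this step by matching the proportions of the summands (Lemma A.2). The idea is borrowed from the mass-matching proofs of the Brunn–Minkowski inequality (see Gardner, 2002).

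## 2 Problem Statement

### 2.1 Motivation and Objective

A synthetic data pipeline has many parameters. *Preprocessing* uses one for each column and each level of a quantile tree. *Synthesis* uses a selection parameter and a measurement parameter in every round, and their values may depend on the history.

We describe this dependence by a graph. For `AIM`, a state records the budget spent and the number of annealing steps so far, and each state may have its own parameters.

**Our goal.** Given such a graph and a privacy target, we want the most useful parameters under exact accounting. As in optimal composition theorems, "exact" refers to the worst case over all adaptively chosen queries with the stated sensitivities.

### 2.2 Technical Background

For distributions $P,Q$, identified with their densities, the hockey-stick divergence is
$$H_{e^\varepsilon}(P\|Q)=\sup_E\,\big(P(E)-e^\varepsilon Q(E)\big)=1-\int\min\{P,e^\varepsilon Q\}.$$
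The privacy loss is $\omega=\log(P(y)/Q(y))$ with $y\sim P$. A pair is $\nu$-BR if $e^{c-\nu}Q\le P\le e^cQ$ for some $c\in[0,\nu]$ (Durfee & Rogers, 2019).

A function $g\ge0$ on a convex set is *log-concave* if $g((1-\lambda)z_0+\lambda z_1)\ge g(z_0)^{1-\lambda}g(z_1)^\lambda$ for $\lambda\in(0,1)$. Pointwise infima preserve this property. We use two classical results.

- **Prékopa (1973).** If $g(z,y)$ is log-concave, with $y\in\mathbb R^n$, then $z\mapsto\int g(z,y)\,dy$ is log-concave.
- **KKM lemma** (Knaster et al., 1929). Let $F_1,\dots,F_M$ be closed subsets of the probability simplex in $\mathbb R^M$. If every point $x$ of the simplex lies in some $F_i$ with $x_i>0$, then the $F_i$ have a common point.

**Pipelines.** Fix neighbouring datasets $S\supset S'$, and write $P$ and $Q$ for distributions under $S$ and $S'$. A *pipeline* is a finite directed acyclic graph whose nodes are all reachable from a root, together with a parameter vector $a\in\mathbb R_+^m$. Nodes may share parameters.

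A node with $n$ queries has fixed indices $j(1),\dots,j(n)$, and we write $a\circ\Delta=(a_{j(1)}\Delta_1,\dots,a_{j(n)}\Delta_n)$. It also has a nonempty sensitivity set $\mathcal S\subseteq\mathbb R^n$ that is closed under shrinking any coordinate towards zero, such as an $\ell_p$ ball.

An *analyst* walks from the root to a leaf, making each choice as a measurable function of the earlier outputs. The internal nodes have the following types.

- *Measurement.* The analyst picks $\Delta\in\mathcal S$. Then $P(y)=p(y-a\circ\Delta)$ and $Q(y)=p(y)$, for a fixed positive log-concave density $p$ on $\mathbb R^n$. This is noise addition at scales $1/a_{j(i)}$.
- *Noisy max.* The analyst picks scores $\theta\in\mathbb R^n$ and $\Delta\in\mathcal S$. Under $Q$ the output is $\arg\max_i(\theta_i+Z_i)$, where $Z$ has a fixed log-concave density on $\mathbb R^n$. Under $P$, the scores are $\theta+a\circ\Delta$.
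- *Above-threshold.* This is the same, except that the output is the first $i$ with $\theta_i+Z_i\ge0$, or $n+1$ if there is none. Here $Z_i$ is the query noise minus the threshold noise.
- *BR.* The analyst picks any $a_j$-BR pair.
- *Failure.* Here $P=\mathsf{Bern}(1-e^{-\kappa a_j})$ and $Q=\mathsf{Bern}(0)$, where the constant $\kappa>0$ sets the units.
- *Branch.* The analyst picks one of the children.

Noisy-max and above-threshold nodes have one child for each output, and these children may coincide. Measurement, BR, and failure nodes have one child.

Noisy max with Gumbel noise is the Exponential mechanism, so the model allows the measurement noise to depend on which marginal was selected. A Gaussian measurement followed by a failure node gives the dominating pair for Threshold Gaussian partition selection from Ganev et al. (2026, Appendix B.2).

The *exact privacy profile* of the pipeline is
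$$\delta(\varepsilon;a)=\sup_{\text{analysts}}\ \max\{H_{e^\varepsilon}(P\|Q),\,H_{e^\varepsilon}(Q\|P)\},$$
where $P,Q$ are the laws of the whole transcript. Randomizing the analyst cannot increase it. The associated trade-off curve is
$$f_a(\alpha)=\sup_{\varepsilon\in\mathbb R}\,\{1-\delta(\varepsilon;a)-e^\varepsilon\alpha\}.$$

## 3 Convexity of Heterogeneous Accounting

In this section, we state our main result. The proofs are in Appendix A.

**Theorem 3.1.** *For every pipeline as defined in Section 2.2, the function $(\varepsilon,a)\mapsto1-\delta(\varepsilon;a)$ is log-concave on $\mathbb R\times\mathbb R_+^m$.*

**Corollary 3.2.** *For every such pipeline, each of the following sets of parameters is convex.*

1. *The set $K=\{a:\delta(\varepsilon^\star;a)\le\delta^\star\}$, for $\varepsilon^\star\ge0$ and $\delta^\star\in[0,1)$. This set is also closed, contains $0$, and is closed under decreasing any coordinate.*
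2. *The set of $a$ for which the pipeline is $f$-DP, for a given symmetric trade-off function $f$.*
3. *The set $\{a:f_a(\alpha^\star)\ge\beta^\star\}$ used in attack-aware calibration (Kulynych et al., 2024).*

**The exact budget.** Define
$$N(a)=\inf\{c>0:a/c\in K\}\in[0,\infty].$$
By Corollary 3.2, $N$ is monotone, positively homogeneous, and subadditive, and
$$\text{the pipeline is }(\varepsilon^\star,\delta^\star)\text{-DP}\iff N(a)\le1.$$
Basic composition bounds $N$ by a multiple of an $\ell_1$ norm, and zCDP bounds it by a multiple of an $\ell_2$ norm. The triangle inequality that these bounds satisfy thus holds for the exact budget too.

**Pure DP behaves differently.** The optimal composition of an $a_1$-DP and an $a_2$-DP mechanism is that of two randomized responses (Murtagh & Vadhan, 2016). For $|a_1-a_2|\le\varepsilon\le a_1+a_2$, it gives
$$\delta=\frac{e^{a_1+a_2}-e^\varepsilon}{(1+e^{a_1})(1+e^{a_2})}.$$
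At $\varepsilon=\log4$, the points $(\log2,\log8)$ and $(\log8,\log2)$ have $\delta=12/27$, whereas their midpoint has $\delta=12/25$. So the feasible set is not convex.

The worst-case BR pairs also have two outcomes. The difference is that the analyst can choose their bias. This freedom is what prevents a single worst-case BR mechanism, and our proof of convexity depends on it.

## 4 Applications

We now use Theorem 3.1 to calibrate pipelines. The proofs are in Appendices B and C.

Fix $\varepsilon^\star>0$ and $0<\delta^\star\le1/2$. A pipeline is *standard* if every parameter is used and its internal nodes are of the following kinds:

- branch nodes and BR nodes;
- failure nodes, in the units $\kappa=\delta^\star$;
- scalar measurements with $\mathcal S=[-1,1]$ and standard Gaussian, Laplace, or logistic noise.

A vector Gaussian mechanism with unit $\ell_2$ sensitivity is equivalent to the scalar one.

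A *utility* is a concave, nondecreasing function $U:\mathbb R_+^m\to\mathbb R_+$ that is positive on positive vectors and satisfies $U(ca)=cU(a)$ for $c\ge0$. For example, minimizing a weighted error $\sum_jc_ja_j^{-p}$, with $c_j,p>0$, is the same as maximizing the utility $(\sum_jc_ja_j^{-p})^{-1/p}$. Minima of utilities are utilities, so both the average and the worst error over branches are covered.

**Optimal weights for `MixCal`.** Under a nominal zCDP budget, weights $w$ determine a direction $x$, with $x_j$ a fixed multiple of $\sqrt{w_j}$. With an exact accountant, the rescaling step returns $x/N(x)$, whose utility is $U(x)/N(x)$.

**Proposition 4.1.** *For a standard pipeline, $N$ is the restriction of a norm to $\mathbb R_+^m$. For every utility $U$, each local maximum of $U/N$ on $\mathbb R^m_+\setminus\{0\}$ is global.*

This also covers the PLD accountant of Ganev et al. (2026) for these mechanisms. Their BR trade-off function $(1-\alpha)/(1-\alpha+\alpha e^\nu)$ equals $\sigma(\sigma^{-1}(1-\alpha)-\nu)$, where $\sigma$ is the logistic CDF. So their accountant is the exact one for the pipeline in which BR nodes are replaced by logistic measurements.

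**Calibration in polynomial time.** We count arithmetic operations and evaluations of $\exp$, $\log$, the normal CDF $\Phi$, and $U$ at unit cost.

**Theorem 4.2.** *There is a randomized algorithm that, given a standard pipeline, a utility $U$, and $\eta\in(0,1)$, always returns some $\hat a\in K$, and with probability at least $1/2$ achieves*
$$U(\hat a)\ge(1-\eta)\sup_{a\in K}U(a).$$
*Its running time is polynomial in the size of the graph, $\varepsilon^\star$, $1/\varepsilon^\star$, $\log(1/\delta^\star)$, and $1/\eta$.*

The benchmark includes every private choice of parameters for the graph, whichever accountant certifies it. The graph may have exponentially many paths. Keeping the best of several runs makes the failure probability exponentially small.

**zCDP weights can be far from optimal.** A natural shortcut is to optimize the weights under zCDP and then rescale tightly. This can lose an unbounded factor.

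**Proposition 4.3.** *Let $L=\log(1/\delta^\star)$ and $\varepsilon^\star=1$. Consider a $\nu$-BR node followed by a Gaussian measurement with parameter $\mu$, and the error $\nu^{-2}+(L\mu^2)^{-1}$. As $L\to\infty$, every private rescaling of the parameters that are optimal for the zCDP cost $\nu^2/8+\mu^2/2$ has error $\Omega(\sqrt L)$ times the optimum.*

**Subsampling.** Poisson subsampling of the input to the whole pipeline is compatible with convexity. The amplification formula of Ganev et al. (2026, Theorem B.1) turns the target into at most one hockey-stick constraint for each order of $(P,Q)$, and Appendix A proves log-concavity for each order separately. Subsampling inside the pipeline is different.

**Proposition 4.4.** *Suppose that we also allow nodes with $P=(1-q)\mathcal N(0,1)+q\mathcal N(a_j,1)$ and $Q=\mathcal N(0,1)$. For every $C\ge1$ there are constants $0<q<\delta^\star$ for which it is NP-hard to find $(1,\delta^\star)$-DP parameters whose error $\sum_j1/a_j$ is within a factor $C$ of the infimum.*

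## 5 Conclusions

We showed that the exact privacy constraint of a fully adaptive pipeline of BR and log-concave noise mechanisms is convex in its inverse noise scales. For standard pipelines and concave, monotone, homogeneous utilities, the budget can therefore be allocated near-optimally in polynomial time, with no conversion to another privacy notion.

**Limitations.** Our accounting is exact over all queries with the given sensitivities, so it is an upper bound for any particular algorithm. Threshold Gaussian enters only through its dominating pair. The graph is fixed, and the utility must be chosen without unaccounted access to the data.

We do not calibrate subsampled DP-SGD. Proposition 4.4 uses $\delta^\star>q$ and says nothing about the usual regime $\delta^\star\ll q$. We have not optimized the running time or evaluated the algorithm empirically.

## Appendix A. Proofs of Log-Concavity and Convexity

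### A.1 The overlap recursion

For a node $v$ and $s,t\ge0$, define
$$W_v(s,t;a)=\inf_{\text{analysts starting at }v}\ \int\min\{sP,tQ\}.$$
We drop the subscript at the root, so that
$$1-\delta(\varepsilon;a)=\min\{W(1,e^\varepsilon;a),\,W(e^\varepsilon,1;a)\}.\tag{1}$$
For each analyst, the integral is nondecreasing, concave, homogeneous of degree one, and $1$-Lipschitz in $\ell_1$ as a function of $(s,t)$. It also lies in $[0,\min\{s,t\}]$. The infimum $W_v$ inherits all of these properties.

The next lemma is the usual dynamic program for adaptive composition (cf. Dong et al., 2020; Regehr et al., 2026).

**Lemma A.1.** *At a leaf, $W_v=\min\{s,t\}$. At a branch node, $W_v$ is the minimum over the children. At any other node, with $v(y)$ the child that follows output $y$,*
$$W_v(s,t;a)=\inf_{(P,Q)\text{ allowed at }v}\ \int W_{v(y)}\big(sP(y),tQ(y);a\big)\,dy.\tag{2}$$
*The integral is taken against a measure dominating $P$ and $Q$.*

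*Proof.* The first two statements are immediate. Conditioning on the first output gives "$\ge$" in (2).

For "$\le$", fix $\xi>0$. For each child, choose a near-optimal analyst at every point of a sufficiently fine finite net of the segment $s+t=1$. By homogeneity and the Lipschitz bound, for every $(s,t)$ one of these finitely many analysts is within $\xi(s+t)$ of optimal. After output $y$, continue with the first one that is this good for $(sP(y),tQ(y))$. This rule is measurable, and its value exceeds the integral in (2) by at most $\xi(s+t)$. ∎

### A.2 Minimizing a sum of log-concave functions

**Lemma A.2.** *Let $\mathcal Z$ be convex and let $T_1,\dots,T_M:\mathbb R^n\times\mathcal Z\to[0,\infty)$ be log-concave. Put $G(z)=\inf_\theta\sum_iT_i(\theta,z)$. Assume:*

- *(A) For all $z,\theta,\theta'$, some $i$ has $T_i(\theta,z)\ge T_i(\theta',z)$.*
- *(B) If $G(z)>0$ and $\gamma$ is a probability vector with positive entries, then some $\theta$ has $T_i(\theta,z)\ge\gamma_iG(z)$ for all $i$.*

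*Then $G$ is log-concave.*

*Proof.* Let $z=(1-\lambda)z_0+\lambda z_1$ and $g=G(z_0)^{1-\lambda}G(z_1)^\lambda$. We may assume $g>0$. Fix any $\theta$ and any $\xi>0$, and set
$$\Sigma=\sum_iT_i(\theta,z)+M\xi,\qquad \gamma_i=\frac{T_i(\theta,z)+\xi}{\Sigma}.$$
Apply (B) with this same $\gamma$ at $z_0$ and at $z_1$, obtaining $\theta_0$ and $\theta_1$. For $\theta'=(1-\lambda)\theta_0+\lambda\theta_1$, log-concavity gives $T_i(\theta',z)\ge\gamma_ig$ for every $i$. For the index supplied by (A),
$$\gamma_i\Sigma\ge T_i(\theta,z)\ge T_i(\theta',z)\ge\gamma_ig.$$
Thus $\Sigma\ge g$. Let $\xi\to0$ and take the infimum over $\theta$. ∎

The following properties of selection will give (A) and (B).

**Lemma A.3.** *Let $\pi_i(\theta)$, for $i=1,\dots,M$, be the output probabilities of a noisy-max or above-threshold node at scores $\theta$.*

1. *Each $\pi_i$ is log-concave.*
2. *For all $\theta,\theta'$, there is an $i$ such that $\pi_i(\theta+b)\ge\pi_i(\theta'+b)$ for every $b\in\mathbb R^n$.*
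3. *There is a map $x\mapsto\theta(x)$ from the relative interior of the simplex in $\mathbb R^M$ to $\mathbb R^n$ with the following property. For every $b$ and $i$, the function $\pi_i(\theta(x)+b)$ extends continuously to the closed simplex and vanishes where $x_i=0$.*

*Proof.* (1) Up to ties, which have probability zero, the set of $(\theta,Z)$ giving output $i$ is defined by linear inequalities. Its indicator times the density of $Z$ is log-concave, so Prékopa's theorem applies.

(2) For noisy max, take $i$ maximizing $\theta_i-\theta_i'$. For above-threshold, take the first $i$ with $\theta_i\ge\theta_i'$, or $i=n+1$ if there is none. In both cases, almost every $Z$ that gives output $i$ at $\theta'+b$ also gives output $i$ at $\theta+b$.

(3) For noisy max, take $\theta_i=\log x_i$. The output maximizes $x_ie^{b_i+Z_i}$. At each point of the closed simplex, this maximizer is almost surely unique and has $x_i>0$. Dominated convergence gives continuity.

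For above-threshold, take $\theta_i=\log\big(x_i/\sum_{l>i}x_l\big)$. Let $x$ tend to a point $\bar x$ of the simplex, and let $k$ be the last index with $\bar x_k>0$. For $i<k$, the score $\theta_i$ has a limit in $[-\infty,\infty)$ determined by $\bar x$, which is $-\infty$ if $\bar x_i=0$. If $k\le n$, then $\theta_k\to+\infty$, so the outputs after $k$ have probability tending to zero, whatever the later scores are. Hence all the probabilities have limits determined by $\bar x$, and these vanish where $\bar x_i=0$. ∎

### A.3 Proof of Theorem 3.1

Write $z=(u,u',a)$. We show by induction from the leaves that
$$z\longmapsto W_v(e^u,e^{u'};a)\quad\text{is log-concave on }\mathbb R^2\times\mathbb R^m_+.\tag{3}$$
The theorem then follows from (1).

We use one observation repeatedly. If a child $v'$ satisfies (3), and $g_1,g_2$ are log-concave functions of $(y,a)$, then
$$(y,z)\longmapsto W_{v'}\big(e^ug_1(y,a),\,e^{u'}g_2(y,a);\,a\big)\quad\text{is log-concave.}\tag{4}$$
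Indeed, at a convex combination of two points, each of the first two arguments is at least the weighted geometric mean of its endpoint values. Monotonicity of $W_{v'}$ and (3) then give the inequality. If an argument is zero at an endpoint, then $W_{v'}$ is zero there and the inequality is trivial.

**Leaves and branch nodes.** The function $e^{\min\{u,u'\}}$ is log-concave, and minima preserve log-concavity.

**Failure nodes.** Since $W_{v'}(s,0;a)=0$, equation (2) gives $W_v(e^u,e^{u'};a)=W_{v'}(e^{u-\kappa a_j},e^{u'};a)$. This is a linear change of variables.

**Measurements.** Fix $\Delta$. By (4) and Prékopa's theorem,
$$z\longmapsto\int W_{v'}\big(e^up(y-a\circ\Delta),\,e^{u'}p(y);\,a\big)\,dy\tag{5}$$
is log-concave. Take the infimum over $\Delta\in\mathcal S$.

**Noisy max and above-threshold.** Fix $\Delta$ and put
$$T_i(\theta,z)=W_{v(i)}\big(e^u\pi_i(\theta+a\circ\Delta),\,e^{u'}\pi_i(\theta);\,a\big).$$
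These functions are log-concave by Lemma A.3(1) and (4). Condition (A) follows from Lemma A.3(2), applied with $b=0$ and $b=a\circ\Delta$, and from monotonicity of $W_{v(i)}$.

For (B), fix $z$ with $G(z)>0$ and a positive probability vector $\gamma$. By Lemma A.3(3), the function $\tilde T_i(x)=T_i(\theta(x),z)$ extends continuously to the closed simplex and vanishes where $x_i=0$. By continuity, $\sum_i\tilde T_i\ge G(z)$ on the whole simplex. Define the closed sets
$$F_i=\{x:\tilde T_i(x)\ge\gamma_iG(z)\}.$$
If some $x$ lay in no $F_i$ with $x_i>0$, we would have
$$\sum_i\tilde T_i(x)<\sum_{i:\,x_i>0}\gamma_iG(z)\le G(z),$$
a contradiction. The KKM lemma therefore gives a point $x\in\bigcap_iF_i$. All $\tilde T_i(x)$ are positive, so all $x_i$ are positive, and $\theta(x)\in\mathbb R^n$ satisfies (B).

By Lemma A.2, $G$ is log-concave. By (2), $W_v$ is the infimum of these functions over $\Delta\in\mathcal S$.

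**BR nodes.** We use the two-point reduction of Dong et al. (2020). Let $\nu=a_j$. By homogeneity, the integral in (2) equals $\mathbb E_Q\,W_{v'}(sX,t;a)$, where $X=P/Q$ has mean one and takes values in some interval $[e^{c-\nu},e^c]$. The integrand is concave in $X$. So the smallest value comes from the mean-one law on the two endpoints, and the largest from $X\equiv1$.

For $0<c<\nu$, the two-point laws are exactly the pairs
$$P=\mathsf{Bern}(\sigma(\theta+\nu)),\qquad Q=\mathsf{Bern}(\sigma(\theta)),\qquad\theta\in\mathbb R.$$
The cases $c\in\{0,\nu\}$ force $X\equiv1$ and cannot lower the infimum. When $\nu=0$, the displayed pairs also give $X\equiv1$.

Thus $W_v$ equals the value of a noisy-max node with two candidates, independent Gumbel noise, and $\mathcal S=[0,1]\times\{0\}$, whose smaller shifts are also $\nu$-BR. The previous case applies. ∎

### A.4 Proof of Corollary 3.2

(1) The set $K$ is a superlevel set of a log-concave function, so it is convex. It contains $0$ because $P=Q$ there. Decreasing a parameter shrinks the class of allowed pairs, or increases the first argument of $W_{v'}$ at a failure node. By induction in (2), it can only increase $W$.

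For closedness, replace BR nodes by the noisy-max nodes above. An analyst is then a rule for choosing scores, vectors $\Delta$, and branches, and it makes sense for every $a$. For a fixed analyst, the transcript densities are pointwise continuous in $a$. By Scheffé's lemma, $\int\min\{sP,tQ\}$ is continuous in $a$. The infimum $W$ is therefore upper semicontinuous, and $K$ is closed.

(2) An $f$-DP guarantee is equivalent to a family of $(\varepsilon,\delta)$ guarantees (Dong et al., 2022), so this set is an intersection of convex sets.

(3) The case $\beta^\star=0$ is trivial. Otherwise, let $a_0,a_1$ be in the set and let $0<\beta<\beta^\star$. Choose $\varepsilon_0,\varepsilon_1$ with $1-\delta(\varepsilon_b;a_b)\ge\beta+e^{\varepsilon_b}\alpha^\star$ for $b=0,1$. For the convex combination $(\varepsilon_\lambda,a_\lambda)$, Theorem 3.1 and Hölder's inequality give
$$1-\delta(\varepsilon_\lambda;a_\lambda)\ge(\beta+e^{\varepsilon_0}\alpha^\star)^{1-\lambda}(\beta+e^{\varepsilon_1}\alpha^\star)^\lambda\ge\beta+e^{\varepsilon_\lambda}\alpha^\star.$$
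Hence $f_{a_\lambda}(\alpha^\star)\ge\beta$. Let $\beta\uparrow\beta^\star$. ∎

## Appendix B. The Calibration Algorithm

Throughout, the pipeline is standard, and $D$ is the largest number of mechanisms on a path.

### B.1 Bounds on the exact budget

Put
$$R=2\varepsilon^\star+4,\qquad r_1=\frac{\varepsilon^\star}{\sqrt{2D(\log(1/\delta^\star)+\varepsilon^\star)}},\qquad r=\tfrac12\min\{r_1,1/D\}.$$

**Lemma B.1.** *For all $a\in\mathbb R^m_+$, we have $\|a\|_\infty/R\le N(a)\le\|a\|_\infty/r$.*

*Proof.* We show that $[0,r]^m\subseteq K\subseteq[0,R]^m$. For the first inclusion, give every node its own parameter, as sharing only restricts to a subspace.

Suppose the failure parameters are zero and the others equal $r_1$. Each step is $r_1^2/2$-zCDP, so the pipeline is $\rho$-zCDP with $\rho=Dr_1^2/2$. It is therefore $(\rho+2\sqrt{\rho\log(1/\delta^\star)},\delta^\star)$-DP (Bun & Steinke, 2016), and the first entry is at most $\varepsilon^\star$.

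Suppose instead that the failure parameters equal $1/D$ and the others are zero. Then $1-\delta(\varepsilon^\star;a)\ge e^{-\delta^\star}\ge1-\delta^\star$. The midpoint of these two feasible vectors has all coordinates at least $r$, so Corollary 3.2 gives the first inclusion.

Now let $a\in K$. The analyst can reach any node, so each node alone is $(\varepsilon^\star,\delta^\star)$-DP. At a failure node this forces $a_j\le-\log(1-\delta^\star)/\delta^\star\le2$. At any other node with $a_j\ge4$, some allowed pair has an event $E$ with $P(E^c)=Q(E)\le e^{-a_j/2}$. For measurements, threshold at $a_j/2$; for BR nodes, use randomized response with parameter $a_j/2$. Then $1/2\le(1+e^{\varepsilon^\star})e^{-a_j/2}$, which gives $a_j\le R$. ∎

**Proof of Proposition 4.1.** By Corollary 3.2 and Lemma B.1, the function $a\mapsto N(|a_1|,\dots,|a_m|)$ is a norm. Suppose that $U(y)/N(y)>c=U(x)/N(x)$. The concave function $U-cN$ is zero at $x$ and positive at $y$. It is therefore positive on the segment $(x,y]$, so $x$ is not a local maximum. ∎

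### B.2 Evaluating the exact budget

We discretize privacy losses pessimistically, as in Meiser & Mohammadi (2018). Theorem 3.1 converts the discretization error into a small rescaling of $a$.

**Lemma B.2.** *Given $a\neq0$ and $\xi\in(0,1/2)$, we can compute $c$ with $N(a)\le c\le\frac{1+\xi}{1-\xi}N(a)$, in time polynomial in the size of the graph, $\varepsilon^\star$, $1/\varepsilon^\star$, $\log(1/\delta^\star)$, and $1/\xi$.*

*Proof.* We first build a test for vectors $a\in[0,2R]^m$. It will accept only if $N(a)\le1$, and will accept whenever $N(a)\le1-\xi$.

**The recursion.** Let $d_v(x)=1-W_v(1,e^x;a)$, with $d_v(-\infty)=1$. This function is nonincreasing and takes values in $[0,1]$. It equals $(1-e^x)_+$ at a leaf, and is the maximum over the children at a branch node. At other nodes, (2) becomes
$$d_v(x)=\sup_\omega\ \mathbb E\,d_{v'}(x-\omega),\tag{6}$$
where $\omega$ ranges over the allowed privacy losses. The following losses suffice.

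- At a measurement, use the loss for the shift $a_j$. The integral in (5) is even and log-concave as a function of the shift, so it is smallest at the endpoints.
- At a BR node with parameter $\nu>0$, use $\omega_c$ for $c\in[0,\nu]$. It equals $c$ with probability $(1-e^{c-\nu})/(1-e^{-\nu})$, and $c-\nu$ otherwise. For $\nu=0$, the loss is zero.
- At a failure node, the loss is $-\kappa a_j$ with probability $e^{-\kappa a_j}$, and $+\infty$ otherwise.

The function $1-W_v(e^x,1;a)$ obeys the same recursion, except that the loss at a failure node is the constant $\kappa a_j$. We treat both orders alike.

**Discretization.** Put $h=\xi\varepsilon^\star/(2D)$ and $\zeta=\xi\delta^\star/(2D)$.

At a BR node, keep only the losses $\omega_{lh}+h$ for integers $l$ with $0\le lh\le\nu$. The probability of the upper value of $\omega_c$ decreases in $c$. Hence $\omega_{lh}+h$ stochastically dominates $\omega_c$ whenever $lh\le c\le(l+1)h$.

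At a Gaussian node, choose $B=O(R^2+R\sqrt{\log(1/\zeta)})$ with $\Pr[|\omega|>B]\le\zeta$. Move values above $B$ to $+\infty$, and values below $-B$ to $-B$. Finally, at every node, round finite losses up to multiples of $h$.

Each loss listed after (6) is stochastically dominated by a retained loss. Conversely, each retained loss can be coupled with an allowed loss $\omega$ so that it is at most $\omega+2h$, except with probability $\zeta$. Let $\hat d_v$ be the result of the recursion with the retained losses. If at most $k$ mechanisms lie on each path from $v$, induction gives
$$d_v(x)\le\hat d_v(x)\le d_v(x-2hk)+k\zeta.$$
Let $\hat\delta$ be the larger of the two root values at $x=\varepsilon^\star$. Then
$$\delta(\varepsilon^\star;a)\le\hat\delta\le\delta\big((1-\xi)\varepsilon^\star;a\big)+\xi\delta^\star/2.\tag{7}$$
Computing $\hat\delta$ needs only the points of $\varepsilon^\star+h\mathbb Z$ within $O(D(B+R))$ of $\varepsilon^\star$, so it takes polynomial time.

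**The test.** Accept if $\hat\delta\le\delta^\star$. By (7), acceptance implies $a\in K$.

Suppose that $N(a)\le1-\xi$, so that $a/(1-\xi)\in K$. Apply Theorem 3.1 between $(\varepsilon^\star,a/(1-\xi))$ and $(0,0)$, using $\delta(0;0)=0$:
$$1-\delta\big((1-\xi)\varepsilon^\star;a\big)\ge(1-\delta^\star)^{1-\xi}\ge(1-\delta^\star)(1+\xi\delta^\star)\ge1-\delta^\star+\xi\delta^\star/2.$$
By (7), the test accepts.

**Bisection.** For general $a\neq0$, Lemma B.1 shows that $a/c$ is rejected at $c_-=\|a\|_\infty/(2R)$ and accepted at $c_+=2\|a\|_\infty/r$. Bisect, keeping $c_-$ rejected and $c_+$ accepted, until $c_+\le(1+\xi)c_-$. All tested vectors lie in $[0,2R]^m$. At the end, $(1-\xi)c_-<N(a)\le c_+$, and we return $c_+$. ∎

### B.3 Proof of Theorem 4.2

Let $U^\star=\sup_KU$. We minimize the convex function
$$F(a)=N(a)-\log U(a)$$
over the box $X=[\eta r,2R]^m$.

If $a,a'\in[\eta r,\infty)^m$ and $\|a-a'\|_\infty=t$, then $a'\le(1+t/(\eta r))a$ coordinatewise. So $\log U$ changes by at most $t/(\eta r)$. Also, $N$ changes by at most $t/r$. Hence $F$ is $\Lambda$-Lipschitz in $\ell_\infty$ on this region, with $\Lambda=2/(\eta r)$.

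**Smoothing.** We estimate gradients from function values, in the manner of Flaxman et al. (2005). Let $s=\eta/\Lambda$, let $V$ be uniform on $[0,1]^m$, and put $F_s(a)=\mathbb E\,F(a+sV)$. Then $F_s$ is convex, $|F_s-F|\le\eta$, and
$$\partial_jF_s(a)=\frac1s\,\mathbb E\big[F(a+sV^{j,1})-F(a+sV^{j,0})\big],$$
where $V^{j,b}$ is $V$ with coordinate $j$ set to $b$.

At all points involved, $N\le3R/r$. So Lemma B.2 evaluates $F$ to additive error $\eta s/(4Rm)$ in polynomial time. One draw of $V$ then gives a gradient estimate whose coordinates have bias at most $\eta/(2Rm)$ and magnitude at most $2\Lambda$.

**Descent.** Run $T=\lceil(4R\Lambda m/\eta)^2\rceil$ steps of projected gradient descent on $X$, with estimates $g_k$ at iterates $a^{(k)}$. With a tuned step size, the regret of this method is at most the diameter of $X$, times a bound on $\|g_k\|_2$, times $\sqrt T$ (Zinkevich, 2003). Thus, for every $a^\circ\in X$,
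$$\frac1T\sum_{k=1}^T\langle g_k,a^{(k)}-a^\circ\rangle\le\frac{2R\sqrt m\cdot2\Lambda\sqrt m}{\sqrt T}\le\eta.$$
Since $\|a^{(k)}-a^\circ\|_1\le2Rm$, the bias contributes at most $\eta$ in expectation. By convexity of $F_s$, the average iterate $\bar a$ satisfies $\mathbb E\,F_s(\bar a)\le F_s(a^\circ)+2\eta$. Hence $\mathbb E\,F(\bar a)\le F(a^\circ)+4\eta$.

**Rescaling.** For $b\in K$ with $U(b)>0$, take $a^\circ=b+\eta r\mathbf 1\in X$. It satisfies $F(a^\circ)\le1+\eta-\log U(b)$. On the other hand, $N\ge1+\log N$ gives $F(\bar a)\ge1+\log(N(\bar a)/U(\bar a))$. Taking the supremum over $b$,
$$\mathbb E\,\log\frac{U^\star N(\bar a)}{U(\bar a)}\le5\eta.$$
The logarithm is nonnegative because $\bar a/N(\bar a)\in K$. By Markov's inequality, it is at most $10\eta$ with probability at least $1/2$.

Use Lemma B.2 to find $c\in[N(\bar a),(1+\eta)N(\bar a)]$, and return $\hat a=\bar a/c$. This vector always lies in $K$, and $U(\hat a)\ge e^{-11\eta}U^\star$ with probability at least $1/2$. Replacing $\eta$ by $\eta/11$ completes the proof. ∎

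## Appendix C. Separation and Hardness

**Proof of Proposition 4.3.** Assume $L\ge1$, and take $\nu=1/2$ and $\mu^2=1/(12L)$. The BR node is $1/2$-DP. The Gaussian node is $(1/2,\delta^\star)$-DP by the zCDP conversion used in Lemma B.1. So the optimal error is at most $16$.

Minimizing the error at a fixed value of $\nu^2/8+\mu^2/2$ gives $\nu^2=2\sqrt L\,\mu^2$, and rescaling preserves this relation. The Gaussian node alone has
$$\delta(1)\ge(1-e^{-1})\Pr[\omega\ge2]\ge\tfrac12\Phi(-2/\mu).$$
For large $L$, this exceeds $e^{-L}$ whenever $\mu^2\ge4/L$. Every private rescaling therefore has $\nu^2\le8/\sqrt L$, and error at least $\sqrt L/8$. ∎

**Proof of Proposition 4.4.** For each $k\ge3$, it is NP-hard to approximate minimum vertex cover in $k$-uniform hypergraphs within any factor below $k-1$ (Dinur et al., 2005). Fix an integer $k>4C+1$.

Given such a hypergraph, create one parameter for each vertex. The root is a branch node that picks an edge. It is followed by one subsampled Gaussian node for each vertex of that edge. Put $\delta^\star=(k-\frac12)q$ and $x=\sqrt{2\log(1/q)}$, where $q$ is a sufficiently small rational depending only on $k$.

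*An edge meets the target if some vertex of it has $a_j\le x/2$.* For that node, $Q\le P/(1-q)\le eP$, so $H_e(Q\|P)=0$. In the other order, $P-eQ\le q\big(\mathcal N(a_j,1)-q^{-1}\mathcal N(0,1)\big)$. Therefore
$$H_e(P\|Q)\le q\,\Pr\big[\mathcal N(a_j^2/2,a_j^2)>x^2/2\big]\le q/2.$$
Each of the other $k-1$ nodes is $(0,q)$-DP. Basic composition gives $(1,\delta^\star)$-DP.

*An edge violates the target if all its vertices have $a_j\ge2x$.* Let $E$ be the event that some output exceeds $3x/2$. As $q\to0$,
$$Q(E)\le kq^{9/4},\qquad P(E)\ge1-\big(1-q\,\Phi(x/2)\big)^k=(k-o(1))q.$$
So $P(E)-eQ(E)>\delta^\star$ for small $q$.

Let $\tau$ be the size of a minimum vertex cover. Set $a_j=x/2$ on that cover and let the other parameters grow. This shows that the infimum of the error is at most $2\tau/x$.

Conversely, for any private $a$, the set $\{j:a_j<2x\}$ is a vertex cover of size at most $2x\sum_j1/a_j$. A $C$-approximate calibration would thus give a cover of size at most $4C\tau$, and $4C<k-1$. ∎
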